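\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Model averaging that harms no hotspot in Gaussian spatial lag models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Focused variable selection tunes a spatial regression to a region of interest, with no guarantee of improving on the full model there or elsewhere. We call a fitted map safe if its risk is at most that of the full model in every region of a given family, for all parameter values. We determine the fraction of risk that a safe map can remove when the narrow model is true. We work in the Gaussian experiment behind the spatial focussed information criterion, which is exact when the lag parameter and error variance are known. For any design with $p$ covariates, an explicit model average is safe for all regions of effective dimension at least $r\ge3$. It removes almost all the risk if $r/\sqrt p\to\infty$, and this condition cannot be weakened in general. With a separate effect at each of $n$ sites, and all sets of at least $m$ sites as regions, we find the order of the optimal gain for all $n$ and $m$. When $m\to\infty$ and $m=o(\sqrt n)$ we find its exact asymptotic value, which is governed by the detection boundary for sparse signals. If only connected regions of three or more sites are protected, the gain in this model is bounded below in terms of the maximal number of neighbours alone. On a connected map, however, no nontrivial safe rule is local.
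\end{abstract}

\section{Introduction}
Spatial regression models are used to produce maps of house prices, disease burden and many other quantities. Such a map has many readers, each concerned with a different part of it. Pandhare, Kappara and Mukhopadhyay (2025) stress that a model chosen for its overall fit may serve a particular hotspot poorly. For the spatial lag model (SLM) they develop the focussed information criterion (FIC) of Claeskens and Hjort (2003). Following Claeskens and Hjort (2008), they also propose a spatial average criterion (sAFIC), which estimates the risk over a region described by a weight function. The analyst must name the region, and different regions lead to different maps.

This raises a basic question. Can \emph{one} map be at least as accurate as the full model in \emph{every} region, and still be substantially more accurate when a simpler model holds?

The conflict between overall and individual accuracy is well known in shrinkage estimation. Efron and Morris (1972) and Rao and Shinozaki (1978) studied the harm that the James--Stein estimator does to single coordinates. For a given quadratic loss, Stein-type estimators improve on the full model once the effective dimension of the loss exceeds two (Bock, 1975; Hansen, 2016). The closest work to ours is that of Brown (1975) and Shinozaki (1980), who asked when one estimator improves under a whole class of quadratic losses. The improvement supplied by the James--Stein estimator is small. With $p$ parameters, if it is tuned to protect all regions of effective dimension $r$, it removes at most a fraction $4r/p$ of the risk. We know of no earlier determination of the best possible simultaneous improvement.

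Our objective is to determine this improvement, measured at the narrow model, in the Gaussian experiment that underlies the sAFIC. We treat three settings and find the same law in each. Let $L$ be the largest standardized effect that can be placed on an unknown protected region without being detected. When $L$ is large, the optimal gain has order
\[
\frac{\sqrt{\log L}}{L}.
\]
For the least favourable design with $p$ covariates, $L\asymp p^{1/4}/\sqrt r$. For $n$ site effects and arbitrary regions of $m\ge3$ sites, $L\asymp\sqrt{\log(n/m^2)}$, and we obtain the exact constant when $m\to\infty$ and $m=o(\sqrt n)$. For site effects and connected regions, on the least favourable graph of maximal degree $D$, $L\asymp\sqrt{\log D}$. The impossibility statements apply to all estimators, and hence to all methods of selection and averaging.

Several ingredients come from elsewhere. Zhou and Hwang (2005) and Maruyama (2014) used Stein-type rules with non-Euclidean denominators. One of our denominators is modelled on the sparse quadratic functional estimator of Collier, Comminges and Tsybakov (2017). The detection arguments follow Ingster (1997), Donoho and Jin (2004) and Arias-Castro et al.\ (2008). Our scalar problem is related to those of Bickel (1981, 1983), and lattice priors for such problems appear in Johnstone (1994).

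Section \ref{s2} formulates the problem. Section \ref{s3} treats general designs and Section \ref{s4} treats site effects. Section \ref{s5} concludes. The assumption, the standard results we use and all proofs are in the appendices.

\section{Regional risk and safe model averaging}\label{s2}
\subsection{Model and its canonical form}
Consider the SLM
\begin{equation}\label{slm}
Y=\rho WY+X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n),
\end{equation}
where $I_n-\rho W$ is invertible and $X$ has full column rank $p$ and nonzero rows $x_i^\top$. The wide model leaves $\beta$ free and the narrow model sets $\beta=0$. The focus at site $i$ is the linear predictor $\mu_i=\rho(WY)_i+x_i^\top\beta$.

Suppose that $\rho$ and $\sigma^2$ are known; Appendix \ref{appA} discusses the other case. The first term of $\mu_i$ is then observed, and the wide estimator $\hat\beta$ is sufficient. Put
\begin{equation}\label{canon}
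Z=\sigma^{-1}(X^\top X)^{1/2}\hat\beta\sim N_p(\theta,I_p).
\end{equation}
Let $u_i$ be the unit vector in the direction of $(X^\top X)^{-1/2}x_i$, and let $v_i$ be the variance of $x_i^\top\hat\beta$. In units of $\sqrt{v_i}$, the unknown part of $\mu_i$ is $\tau_i=u_i^\top\theta$. Its wide estimator is $S_i=u_i^\top Z$ and its narrow estimator is $0$.

\subsection{The safe averaging problem}
A \emph{rule} is any collection of estimators $\hat\tau_1(Z),\dots,\hat\tau_n(Z)$. This includes selection and averaging over all $2^p$ submodels, with a different choice at every site if desired. The excess risk of a rule over the wide model at site $i$ is
\[
e_i(\theta)=\E_\theta(\hat\tau_i-\tau_i)^2-1 .
\]
For sAFIC weights $\psi_i\ge0$, the excess of the averaged risk is $\sum_ia_ie_i(\theta)$, where $a_i=\psi_iv_i$. We call the rule \emph{safe for $a$} if
\[
\sum_i a_ie_i(\theta)\le0\qquad\text{for every }\theta\in\mathbb R^p .
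\]
It is safe for a set $R$ of sites if it is safe for $a=\one_R$. The \emph{gain} of a rule is $-n^{-1}\sum_ie_i(0)$. This is the average fraction of risk removed under the narrow model, and it is at most $1$.

The \emph{effective dimension} of $a\neq0$ is $\Tr(K_a)/\lambda_{\max}(K_a)$, where $K_a=\sum_ia_iu_iu_i^\top$. For an integer $r$, a rule is \emph{$r$-safe} if it is safe for all $a\ge0$ of effective dimension at least $r$. Our results are expressed through
\[
\Gamma(L)=\frac{\sqrt{\log(2+L)}}{1+L}.
\]
In the theorems, $c$ and $C$ denote positive absolute constants.

\subsection{Examples of families of regions}
\begin{enumerate}
\item \emph{General weights.} An $r$-safe rule simultaneously protects all uniform and kernel weights of effective dimension at least $r$, wherever they are centred.
\item \emph{Arbitrary hotspots.} In the \emph{site-effects design} $X=I_n$, each site has its own departure from the narrow model. Here $S_i=Z_i$ and $\tau_i=\theta_i$. A rule is $m$-safe exactly when it is safe for every set of $m$ sites, since the indicators of these sets are the extreme points of $\{a\in[0,1]^n:\sum a_i=m\}$. It is then safe for all larger sets.
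\item \emph{Contiguous hotspots.} In the same design, join sites $i$ and $j$ when $W_{ij}\ne0$ or $W_{ji}\neq0$, and protect only the connected sets of this graph.
\end{enumerate}

\section{Safe averaging for a general design}\label{s3}
The James--Stein rule gives the narrow model the weight $\kappa/\|Z\|^2$. If some $a$ has effective dimension exactly $r$, safety requires $\kappa\le2(r-2)$, as one sees by letting $\theta\to\infty$ along the leading eigenvector of $K_a$. Its gain is then at most $2\kappa/p\le4r/p$. Much more is possible.

\begin{theorem}\label{t1}
Let Assumption \ref{A1} hold and let $r\ge3$.
\begin{enumerate}
\item[(a)] There is an absolute constant $B$ such that, for every design, the model average
\begin{equation}\label{rule}
\hat\tau_i=\left(1-\frac{r-2}{r+2B\sqrt p+(\|Z\|^2-p)_+}\right)S_i
\end{equation}
is $r$-safe. Its risk at $\theta=0$ is at most $Cp/r^2$ at every site.
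\item[(b)] For every design there is an $r$-safe rule with $-e_i(0)\ge c\,\Gamma(p^{1/4}/\sqrt r)$ at every site.
\item[(c)] For every $p$ there is a design with at most $p$ covariates on which every $r$-safe rule has gain at most $C\,\Gamma(p^{1/4}/\sqrt r)$.
\end{enumerate}
\end{theorem}

The rule \eqref{rule} needs only the narrow fit, the wide fit and the Wald statistic $\|Z\|^2$. For $r=p^{2/3}$, say, its gain tends to one, while the bound $4r/p$ for the James--Stein rule tends to zero. The design in (c) has exponentially many sites. Theorem \ref{t2}(d) below shows that the threshold $r\asymp\sqrt p$ is already sharp when $n=p$.

\begin{remark}
The function $\Gamma$ comes from a scalar problem. Consider estimators of a normal mean, with unit variance, whose risk is at most one on $[-L,L]$. Lemmas \ref{l2} and \ref{l3} show that the largest possible reduction of risk at the origin is asymptotic to $(4/\pi)\Gamma(L)$. The rule in (b) applies such an estimator at site $i$ whenever the remaining data look compatible with the narrow model. Averaging with \eqref{rule} pays for the harm done outside $[-L,L]$. The resulting weights on the narrow and wide fits depend on the site and need not lie in $[0,1]$.
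\end{remark}

\section{Safe averaging with site effects}\label{s4}
Throughout this section, Assumption \ref{A1} holds with the site-effects design.

\subsection{Arbitrary hotspots}
Let $G(n,m)$ be the supremum of the gain over all $m$-safe rules. For $m<\sqrt n$ define
\[
L_*=\begin{cases}\sqrt{2\log n}-\sqrt{2\log m},& m<n^{1/4},\\[2pt]
\sqrt{\log(n/m^2)},& m\ge n^{1/4}.\end{cases}
\]
This is the detection boundary for $m$ signals among $n$ coordinates (Ingster, 1997; Donoho and Jin, 2004).

\begin{theorem}\label{t2}
\begin{enumerate}
\item[(a)] If $m\le2$, then $G(n,m)=0$.
\item[(b)] For all $3\le m\le n$,
\[
c\,\Gamma\Big(\sqrt{\log(1+n/m^2)}\Big)\le G(n,m)\le C\,\Gamma\Big(\sqrt{\log(1+n/m^2)}\Big).
\]
\item[(c)] If $m\to\infty$ and $m^2/n\to0$, then
\[
G(n,m)\sim\frac4\pi\,\frac{\sqrt{\log L_*}}{L_*}.
\]
\item[(d)] $G(n,m)\to1$ if and only if $m^2/n\to\infty$.
\end{enumerate}
\end{theorem}

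Thus one can protect \emph{every triple of sites} and still reduce the total risk under the narrow model by an amount of order $n\sqrt{\log\log n/\log n}$. A James--Stein rule with the same protection reduces it by a bounded amount.

\subsection{Contiguous hotspots}
For connected regions, the number of neighbours takes the place of the number of sites. Let $\dist$ denote graph distance.

\begin{theorem}\label{t3}
Let $D\ge2$.
\begin{enumerate}
\item[(a)] On every graph of maximal degree at most $D$ there is a rule that is safe for all connected sets of three or more sites and satisfies
\[
-e_i(\theta)\ge c\,\Gamma(\sqrt{\log D})
\]
whenever $\theta_i=0$ and $|\theta_j|\le\exp\{\dist(i,j)/200\}$ for all $j$.
\item[(b)] For every $m\ge3$ there is a connected $D$-regular graph on which every rule that is safe for all connected sets of $m$ sites has gain at most $C\,\Gamma(\sqrt{\log D})$.
\end{enumerate}
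\end{theorem}

On a lattice the gain therefore stays bounded away from zero however large the map is. Moreover, a site with no effect benefits even if the narrow model fails at every other site, provided the effects obey the stated growth bound.

\subsection{The absence of local safe rules}
One might expect to obtain Theorem \ref{t3}(a) by selecting or shrinking in a moving window, as in the neighbouring-block rules of Cai and Silverman (2001). The next result rules this out.

\begin{theorem}\label{t4}
Let the graph be connected, let $2\le m\le n$, and let a rule be safe for all connected sets of $m$ sites. Let $J$ be a connected set of $m-1$ sites and let $i\notin J$. If $\hat\tau_i$ does not depend on $(Z_j)_{j\in J}$, then $\hat\tau_i=Z_i$ almost everywhere.
\end{theorem}

A safe rule that changes the wide estimate at one site must therefore use data from every such cluster, however distant. In this design the AIC, and the sAFIC with positive weights, threshold each $Z_i$ separately. They are not safe for any $m$.

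\section{Concluding remarks and future directions}\label{s5}
In the Gaussian experiment behind the sAFIC, the region of interest need not be chosen before the map is fitted. One map can protect all regions of effective dimension at least $r\ge 3$. Under the narrow model, this protection is asymptotically free when $r/\sqrt p\to\infty$. For smaller regions, in each of the three settings studied, its price is set by the size of the effects that a region can hide.

Apart from Theorem \ref{t2}(c), we have not optimized constants, and the rules would need numerical calibration before use. Safety concerns each fixed region, and says nothing about the risk in a region chosen from the same responses. It remains open whether exact finite-sample safety is possible with $\rho$ estimated. It would also be useful to know whether the optimal gain for connected regions of the planar lattice tends to one as $m\to\infty$, uniformly in $n$.

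\appendix
\section{Appendix: Assumption and related discussion}\label{appA}
\begin{assumption}\label{A1}
We observe $Z\sim N_p(\theta,I_p)$ with $\theta\in\mathbb R^p$ unrestricted. The unit vectors $u_1,\dots,u_n$ are known.
\end{assumption}

By \eqref{canon}, this holds exactly in \eqref{slm}, for every $W$, when $\rho$ and $\sigma^2$ are known. When they are estimated and $p$ is fixed, it is the local limit experiment on which the sAFIC is based (Pandhare et al., 2025, Theorem 4). In the notation of that theorem, $Z=Q^{-1/2}C$ and $u_i$ is proportional to $Q^{1/2}\omega_{W,i}$. The risk there has one further term, common to all submodels, which cancels from the excess risk. Our theorems concern the Gaussian experiment itself. We do not claim that this limit approximation is uniform in $p$.

Write $\xi$ for a standard normal variable, $\phi_v$ for the $N(0,v)$ density, $\phi=\phi_1$, and $I(f)=\int f'^2/f$. Convolution with $\phi$ does not increase $I$. We use the following standard results.
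\begin{enumerate}
\item[(F1)] If $g$ is Lipschitz, the risk of $Z+g(Z)$ under the loss matrix $K$ exceeds that of $Z$ by $\E\{2\Tr(K\nabla g)+g^\top Kg\}$ (Stein, 1981).
\item[(F2)] For a finite, compactly supported measure $\nu\ge0$ and any estimator $\hat t$,
$\int[1-\E\{\hat t(t+\xi)-t\}^2]\,d\nu(t)\le I(\phi*\nu)$ (Brown, 1971).
\item[(F3)] In dimensions one and two, a possibly randomized estimator of a normal mean whose risk never exceeds that of the observation equals the observation almost surely. This follows from admissibility (Stein, 1956) and strict convexity.
\item[(F4)] If $d$ is $1$-Lipschitz, all moments of $d(Z)-\E d(Z)$ are bounded by constants depending only on their order (Gaussian concentration).
\item[(F5)] A convex function of a hypergeometric variable has expectation at most that for the corresponding binomial variable (Hoeffding, 1963).
\end{enumerate}

\section{Appendix: Proofs}
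\subsection{Auxiliary results}
For a random variable $V$, write $\|V\|_k=(\E|V|^k)^{1/k}$. The first lemma supplies rules that are safe with a margin.

\begin{lemma}\label{l1}
There is an absolute constant $B\ge1$ with the following property. Let $d\ge0$ be $1$-Lipschitz, let $0\le d_0\le\E_\theta d(Z)^2$, and let $b\ge B(1+\sqrt{d_0})$. Put
\[
N=b+(d(Z)^2-d_0)_+,\qquad q=b+\E_\theta d(Z)^2-d_0 .
\]
Then $\E N\le1.01q$ and $\|q/N\|_4\le1.01$.

Suppose also that $Z/N$ is Lipschitz in $Z$, that $K_a\preceq I_p$ and $\Tr K_a=r\ge3$, and that $U=Z^\top K_aZ$ satisfies $Z^\top K_a\nabla N\le2U$ and $\E U+2\le1.01q$. Then the rule $\hat\tau_i=\{1-(r-2)/N\}S_i$ satisfies
\begin{equation}\label{margin}
\sum_ia_ie_i(\theta)\le-\frac{r^2}{12q}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta=d^2-\E d^2$. Then $|N-q|\le|\zeta|$, and (F4) gives
\[
\|\zeta\|_8\le C\big(1+\sqrt{\E d^2}\big)\le C(b/B+\sqrt q).
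\]
Since $q\ge b\ge B$, both $\|\zeta\|_8/q$ and $\|\zeta\|_8^2/(bq)$ are at most $C/\sqrt B$. Considering the cases $|\zeta|\le q/2$ and $|\zeta|>q/2$ shows that
\[
q/N\le1+2|\zeta|/q+4\zeta^2/(bq).
\]
The first two claims follow for large $B$.

Next, $\operatorname{Var}U\le4\E U$, so $\|U\|_2\le\E U+2\le1.01q$. By (F1) and the Jensen and Cauchy--Schwarz inequalities,
\[
\sum_ia_ie_i\le(r-2)\,\E\Big[-\frac{2r}N+\frac{(r+2)U}{N^2}\Big]
\le\frac{r-2}q\Big[-\frac{2r}{1.01}+1.01^3(r+2)\Big].
\]
For $r\ge3$ the last bracket is at most $-r/4$, and $r-2\ge r/3$.
\end{proof}

The next two lemmas solve the scalar problem.

\begin{lemma}\label{l2}
For each $\varepsilon\in(0,1/4]$ there are constants $H$ and $L_0\ge4$ such that the following holds for $L\ge L_0$. There is a function $h$ for which $\Delta(t)=\E\{\xi+h(t+\xi)\}^2-1$ satisfies
\begin{gather*}
\Delta(t)\le HL^{-2}\,\PP(|t+\xi|\le2L)\,\one\{|t|>L\}\quad\text{for all }t,\\
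-\Delta(0)\ge\frac{(1-\varepsilon)^3}{1+2\varepsilon}\cdot\frac4\pi\frac{\sqrt{\log L}}L .
\end{gather*}
\end{lemma}

\begin{proof}
Constants in this proof depend on $\varepsilon$. Choose an odd function $f$, smooth away from $0$ and vanishing outside $[-2,2]$, with
\[
f(x)=-\frac{2(1-\varepsilon)}{1+2\varepsilon-x}\qquad(0<x\le1+\varepsilon).
\]
Put $f_0=-f(0+)=2(1-\varepsilon)/(1+2\varepsilon)$. The function $V=2f'+(1+\varepsilon)f^2$, defined for $x\ne0$, is at most some $H>0$ and vanishes for $|x|>2$. For $|x|\le1+\varepsilon$,
\[
V(x)=-\frac{4\varepsilon^2(1-\varepsilon)}{(1+2\varepsilon-|x|)^2}\le-\varepsilon^2 .
\]

Let $\omega_0=(1-\varepsilon)\sqrt{\log L}$ and $v=1/\varepsilon$. The Fej\'er kernel
\[
F(t)=\frac1{2\pi}\int(1-|\omega|/\omega_0)_+e^{\mathrm i\omega t}\,d\omega
\]
is a probability density with $F(0)=\omega_0/(2\pi)$. Let $k_1$ be the probability density proportional to $F(t)e^{-t^2/(2v)}$. Its normalizing integral is at most one and tends to one, so $k_1(0)\ge\omega_0/(2\pi)$. Put $k=\varepsilon\phi_v+(1-\varepsilon)k_1$.

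The density $k$ is a mixture, of total mass $O(\omega_0)$, of the functions $\phi_v(t)e^{\mathrm i\omega t}$ with $|\omega|\le\omega_0$. Each of these is the convolution of $\phi$ with $e^{-v\omega^2/2}\phi_{v-1}(x-\mathrm iv\omega)$, whose modulus is $\phi_{v-1}(x)\exp\{\omega^2/(2-2\varepsilon)\}$. Hence $k=\phi*\kappa$ for a real function $\kappa$ with
\[
\int\kappa=1,\qquad|\kappa|\le A\phi_{v-1},\qquad A^2\le CL^{1-\varepsilon}\log L=o(L).
\]
Define
\[
h(x)=\frac1Lf\Big(\frac xL\Big)+h_2(x),\qquad h_2(x)=-\frac{2f_0}L\Big(\int_{-\infty}^x\kappa-\one\{x>0\}\Big).
\]
The two jumps at $0$ cancel, so $h$ extends to a Lipschitz function. Also $h_2^2\le CA^2L^{-2}\phi_{v-1}$, which gives $\E h_2(t+\xi)^2\le o(1/L)\phi_v(t)$ uniformly in $t$. By (F1), for large $L$,
\begin{align*}
\Delta(t)&\le L^{-2}\E V\Big(\frac{t+\xi}L\Big)-\frac{4f_0}Lk(t)+(1+\varepsilon^{-1})\E h_2(t+\xi)^2\\
&\le L^{-2}\E V\Big(\frac{t+\xi}L\Big)-\frac{4f_0(1-\varepsilon)}Lk_1(t).
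\end{align*}
The expectation of $V$ is at most $H\PP(|t+\xi|\le2L)$. For $|t|\le L$ it is at most $-\varepsilon^2\PP(|\xi|\le\varepsilon L)+H\PP(|\xi|>\varepsilon L)$, which is negative for large $L$. Both claims follow.
\end{proof}

We apply Lemma \ref{l2} through \emph{gated rules} $\hat\tau_i=S_i+\chi_ih(S_i)$. Here the gate $\chi_i\in\{0,1\}$ is a function of $Z^{(i)}=Z-S_iu_i$, which is independent of $S_i$. A gated rule therefore satisfies
\begin{equation}\label{gate}
e_i(\theta)=\PP_\theta(\chi_i=1)\Delta(\tau_i)\le\frac H{L^2}\,\PP_\theta(\chi_i=1,\ |S_i|\le2L)\,\one\{|\tau_i|>L\}.
\end{equation}
By convexity, the excess risk of a convex combination of two rules is at most the same combination of their excess risks. We take $\varepsilon=1/4$ unless stated otherwise.

For large $L$, set
\[
\Omega=1+\sqrt{\log L},\qquad T=L^{1/8},\qquad w(t)=\min\Big\{1,\frac{(L-|t|)_+}{L-T}\Big\}^2,
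\]
so that $I(w)=8/(L-T)$.

\begin{lemma}\label{l3}
For large $L$ there is a measure $\nu\ge0$ on $[-L,L]$, of mass at most $L^2$ and with $\nu(\{0\})=1$, such that
\[
I\big(\phi*(\Lambda\nu)\big)\le(1+o(1))\frac\Omega{2\pi}\big\{I(\Lambda w)+o(1/L)\big\},
\]
uniformly over positive $C^1$ functions $\Lambda$ with $|\Lambda-1|\le L^{-3/4}$ on $[-T,T]$. In particular, $I(\phi*\nu)\le(4/\pi+o(1))\Gamma(L)$.
\end{lemma}

\begin{proof}
Let $\eta$ be the restriction to $[-T/4,T/4]$ of the signed measure
\[
e^{-t^2/(2\Omega^2)}\Big(\frac{2\pi}\Omega\sum_{j\in\mathbb Z}\delta_{2\pi j/\Omega}-dt\Big),
\]
and put $\nu=\frac\Omega{2\pi}(w\,dt+\eta)$. This measure is nonnegative, has a unit atom at $0$, and has mass $O(\Omega L)$. Write $f=\phi*(\Lambda w)$ and $g=\phi*(\Lambda\eta)$.

By Poisson summation, the unrestricted signed measure equals $\sum_{j\ne0}e^{-t^2/(2\Omega^2)+\mathrm ij\Omega t}\,dt$. With $v=\Omega^2/(1+\Omega^2)$, the convolution of the $j$th term with $\phi$ is
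\[
\sqrt v\,\exp\Big\{-\frac{x^2}{2(1+\Omega^2)}+\mathrm ijv\Omega x-\frac{vj^2\Omega^2}2\Big\},
\]
and $v\Omega^2\ge\Omega^2-1$. Restricting the measure and multiplying it by $\Lambda$ change it by $O(\Omega L^{-3/4})$ in total variation. Hence
\[
|g(x)|+|g'(x)|\le C\Omega\big(e^{-\Omega^2/2-x^2/(8\Omega^2)}+L^{-3/4}\big).
\]
On $[-T,T]$ we have $f\ge1/3$. Thus $g=o(f)$ there, and
\[
\int_{-T}^T\frac{g'^2}f\le C\big(\Omega^3e^{-\Omega^2}+\Omega^2L^{-11/8}\big)=o(1/L).
\]
For $|x|>T$ we have $f(x)\ge c\phi(|x|-T/2)$, while $|g|+|g'|\le C\Omega|x|\phi(|x|-T/4)$. So $|g|+|g'|=o(f)$ uniformly on this set, and the integral of $g'^2/f$ over it is also $o(1/L)$. Therefore
\[
I(f+g)\le(1+o(1))\big\{I(f)^{1/2}+o(L^{-1/2})\big\}^2 .
\]
Since $I(f)\le I(\Lambda w)$ and $I$ is homogeneous of degree one, the claim follows.
\end{proof}

For the converse results, let $R$ be a random set of sites such that the vectors $(u_j)_{j\in R}$ are orthonormal and $\PP(i\in R)>0$ does not depend on $i$. Take $\theta=t\sum_{j\in R}u_j$. Given $i\in R$, the variable $S_i\sim N(t,1)$ is independent of $Z^{(i)}$. Denote the conditional law of $Z^{(i)}$ by $P_{i,t}$, and put $\Lambda_{i,t}=dP_{i,t}/dP_{i,0}$.

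\begin{lemma}\label{l4}
Let $L$ be large and let a rule be safe for every realization of $R$. Clip $\hat\tau_i$ to $[-L,L]$. Let $1-\gamma_i(t,z)$ be its risk for estimating $t$ when $S_i\sim N(t,1)$ and $Z^{(i)}=z$ is held fixed. Then the gain of the rule is at most
\begin{equation}\label{conv1}
\max_i\E_0\int\gamma_i(t,Z^{(i)})\,\Lambda_{i,t}\,d\nu(t).
\end{equation}
Consequently, as $L\to\infty$, the gain is at most
\begin{equation}\label{conv2}
(4/\pi+o(1))\Gamma(L)+8L^4\max_i\sup_{|t|\le L}\mathrm{TV}(P_{i,t},P_{i,0}),
\end{equation}
where $\mathrm{TV}$ denotes total variation distance.
\end{lemma}

\begin{proof}
Clipping does not increase the risk for targets in $[-L,L]$. Averaging the safety inequality over $R$ therefore gives $\sum_i\E_0[\gamma_i(t,Z^{(i)})\Lambda_{i,t}]\ge0$ for $|t|\le L$. At $t=0$ this sum is at least $n$ times the gain. Integrating against $\nu$, which has a unit atom at $0$, proves \eqref{conv1}.

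For each $z$, (F2) gives $\int\gamma_i(t,z)\,d\nu\le I(\phi*\nu)$. Now use $|\gamma_i|\le4L^2$ and Lemma \ref{l3} to obtain \eqref{conv2}.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
(a) Given $a$ of effective dimension at least $r$, rescale it so that $\Tr K_a=r$. Then $K_a\preceq I_p$. Apply Lemma \ref{l1} with $d(Z)=\|Z\|$, $d_0=p$ and $b=r+2B\sqrt p$. Here $q=b+\|\theta\|^2\ge\E U+2$, and $\nabla N$ is $0$ or $2Z$. So \eqref{margin} holds for every $\theta$, and \eqref{rule} is $r$-safe.

The factor multiplying $S_i$ in \eqref{rule} lies in $[0,1]$ and is at most $\{2+2B\sqrt p+(\|Z\|^2-p)_+\}/r$. At $\theta=0$, the Cauchy--Schwarz inequality gives the risk bound $Cp/r^2$. Also $e_i(0)\le0$.

(b) Use the gated rule with $L^2=L_0^2b/r$ and $\chi_i=\one\{\|Z^{(i)}\|^2\le p+b\}$. On the event in \eqref{gate} we have $N\le2b+4L^2\le Cb$. By Markov's inequality and Lemma \ref{l1}, the gated rule satisfies
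\[
e_i(\theta)\le\frac{Cb}{L^2q}\le\frac{Cr}q,\qquad\text{so that}\qquad\sum_ia_ie_i(\theta)\le\frac{Cr^2}q .
\]
Give this rule a small absolute weight $\alpha$, and give \eqref{rule} the weight $1-\alpha$. By \eqref{margin} the combination is $r$-safe. Chebyshev's inequality gives $\PP_0(\chi_i=1)\ge1/2$, so the combination has $-e_i(0)\ge c\Gamma(L)$. Finally, $L\asymp1+p^{1/4}/\sqrt r$.

(c) Put $L=p^{1/4}/\sqrt r$. As the gain is at most one, we may assume that $L$ is large. Let $k=\lfloor p/r\rfloor$ and divide $rk$ covariates into $r$ blocks of size $k$. The rows of $X$ are all vectors with entries $\pm k^{-1/2}$ on one block and zero elsewhere. Then $X^\top X$ is a multiple of the identity, so $u_i=x_i$. Let $R$ contain one uniformly chosen site from each block, independently. The effective dimension of $\one_R$ is $r$, so Lemma \ref{l4} applies.

With $s=t/\sqrt k$, and $j$ running over the $(r-1)k$ coordinates outside the block of site $i$,
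\[
\Lambda_{i,t}=\prod_je^{-s^2/2}\cosh(sZ_j),\qquad s^2\le\frac{2t^2}{L^2\sqrt p}.
\]
The score for $s$ from one coordinate is at most $|s|(Z_j^2+1)$ in absolute value. Hence, for $|t|\le L$, the Fisher information of $P_{i,t}$ is at most $Cpt^2/k^2\le Ct^2/L^4$. It follows that
\[
\E_0I(\Lambda_{i,\cdot}\,w)\le2I(w)+C\int_{-L}^Lt^2L^{-4}\,dt\le C/L .
\]

Let $\mathcal E$ be the event that $|\sum_j(Z_j^2-1)|\le\sqrt{Lp}$ and $\sum_jZ_j^4\le Lp$. Since $|\log\cosh x-x^2/2|\le x^4$, on $\mathcal E$ we have $|\log\Lambda_{i,t}|\le CL^{-5/4}$ for all $|t|\le T$. By (F2) and Lemma \ref{l3}, the event $\mathcal E$ contributes at most $C\Omega/L$ to \eqref{conv1}.

Under $P_{i,t}$ with $|t|\le L$, the variables $p^{-1/2}\sum_j(Z_j^2-1)$ and $p^{-1}\sum_jZ_j^4$ have bounded eighth moments. So $P_{i,t}(\mathcal E^c)\le CL^{-4}$. Since $\gamma_i\le1$ and $\nu$ has mass at most $L^2$, the event $\mathcal E^c$ contributes at most $CL^{-2}$. \qed

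\subsection{Proof of Theorem \ref{t2}}
(a) Apply (F3) to each set of $m$ sites. With the other means held fixed, the other coordinates act as independent randomization.

\medskip\noindent\emph{Lower bound in (b).} Let
\begin{gather*}
\lambda^2=2\log(1+n/m^2),\qquad f(x)=(|x|-\lambda)_+^2,\\
d(Z)^2=\sum_jf(Z_j),\qquad d_0=n\E f(\xi).
\end{gather*}
The function $d$ is the distance to a cube, so it is $1$-Lipschitz. Also $d_0\le ne^{-\lambda^2/2}\le m^2$. Take $b=B'm(1+\lambda^2)$, with $B'$ a large absolute constant.

Since $f$ is even and convex, $\E f(Z_j)\ge\max\{\E f(\xi),f(\theta_j)\}$. Hence
\[
\theta_j^2\le1.01f(\theta_j)+101\lambda^2\le1.01\{\E f(Z_j)-\E f(\xi)\}+1.01+101\lambda^2 .
\]
For $|R|=m$ and $U=\sum_{j\in R}Z_j^2$, this gives $\E U+2\le1.01q$. Moreover $0\le xf'(x)\le2x^2$. Thus Lemma \ref{l1} provides a \emph{base rule} with $e_i(0)\le0$ and
\begin{equation}\label{base}
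\sum_{i\in R}e_i(\theta)\le-\frac{m^2}{12q}\qquad\text{for all $\theta$ and all }|R|=m .
\end{equation}

Use the gated rule with $L^2=L_0^2(1+\lambda^2)$ and $\chi_i=\one\{\sum_{j\ne i}f(Z_j)\le d_0+b\}$. On the event in \eqref{gate} we have $N\le Cb$, so this rule has $e_i(\theta)\le Cb/(L^2q)\le Cm/q$. Giving it a small absolute weight and the base rule the remaining weight yields an $m$-safe rule. By (F4) and Chebyshev's inequality,
\begin{equation}\label{open}
\PP_0(\chi_i=0)\le C(1+d_0)/b^2\le\tfrac12(1+\lambda^2)^{-2}.
\end{equation}
The gain is therefore at least $c\Gamma(L)$.

\medskip\noindent\emph{Lower bound in (c).} We add a test to the gate, so that the gated rule can receive almost all the weight. Fix $\varepsilon\in(0,1/4]$ and $\delta\in(0,1)$. Put
\begin{gather*}
L=(1+\varepsilon)L_*,\qquad s=\min\{L_*,\sqrt{2\log m}\},\qquad\ell=L_*+s,\\
p_0=\PP(|\xi|>\ell),\qquad p_1=\PP(|L+\xi|>\ell).
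\end{gather*}
Then $L^2\asymp\lambda^2\to\infty$ and $s\to\infty$. In both cases of the definition of $L_*$,
\[
ne^{-\ell^2/2}=m^2e^{-s^2}\ge1 .
\]
Also $p_0\le e^{-\ell^2/2}$, and $p_1\ge\PP(\xi>(1-\varepsilon)s)$, so that $p_1e^{s^2/2}\to\infty$. Consequently
\[
p_0=o(p_1),\qquad mp_1\to\infty,\qquad np_0=o(m^2p_1^2).
\]

Let $\mathcal A_i$ be the event
\[
\#\{j\ne i:|Z_j|>\ell\}\le(n-1)p_0+\delta mp_1/3 .
\]
The variance of this count is at most its mean. By Chebyshev's inequality, $\PP_0(\mathcal A_i)\to1$. In the same way, $\PP_\theta(\mathcal A_i)\to0$ uniformly over all $\theta$ that have at least $\delta m+1$ coordinates exceeding $L$ in absolute value.

Use the gate $\chi_i\one_{\mathcal A_i}$, with $\chi_i$ as above. Lemma \ref{l1} gives $\PP(N\le Cb)\le(C'b/q)^2$. By \eqref{gate} and the Cauchy--Schwarz inequality, for $|R|=m$,
\[
\sum_{i\in R}e_i(\theta)\le\frac{C_\varepsilon m}q\sum_{i\in R:\,|\theta_i|>L}\PP_\theta(\mathcal A_i)^{1/2}\le\frac{C_\varepsilon m^2}q(\delta+o(1)),
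\]
uniformly in $\theta$. Indeed, either the last sum has fewer than $\delta m+1$ terms, or all its terms are $o(1)$.

Choose $\delta<\varepsilon/(24C_\varepsilon)$. By \eqref{base}, the combination with weight $1-\varepsilon$ on this rule and $\varepsilon$ on the base rule is eventually $m$-safe. By \eqref{open}, the gate is open with probability tending to one at $\theta=0$. The gain is therefore at least $(1-\varepsilon-o(1))(-\Delta(0))$. Apply Lemma \ref{l2} and let $\varepsilon\downarrow0$.

\medskip\noindent\emph{Upper bounds in (b) and (c).} Let $R$ be a uniform set of $m$ sites, and let $R'$ be an independent copy, both conditioned to contain $i$. Suppose that the likelihood ratio of one signal coordinate has second moment $A$ under $N(0,1)$. The likelihood ratio of the mixture then has second moment $\E A^{|R\cap R'|-1}$. By (F5),
\begin{equation}\label{chi}
\E A^{|R\cap R'|-1}\le\Big(1+\frac{m-1}{n-1}A\Big)^{m-1}\le\exp(Am^2/n).
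\end{equation}
For a $N(t,1)$ signal, $A=e^{t^2}$.

If $n/m^2$ is large and $L=(1-\varepsilon)\sqrt{\log(n/m^2)}$, then \eqref{chi} bounds the total variation in \eqref{conv2} by $e^{-c_\varepsilon L^2}$. This proves the upper bound in (b), which is trivial for bounded $n/m^2$. Letting $\varepsilon\downarrow0$ proves the upper bound in (c) when $m\ge n^{1/4}$.

Now let $m<n^{1/4}$, so that $s=\sqrt{2\log m}$ and $\ell=\sqrt{2\log n}\le2L_*$. Take $L=(1-\varepsilon)L_*$. For $|t|\le L$, condition each signal coordinate on $|Z_j|\le\ell-\varepsilon L_*/2$. This changes $P_{i,t}$ in total variation by at most
\[
m\,\PP(|\xi|>s+\varepsilon L_*/2)\le e^{-\varepsilon^2L_*^2/8}.
\]
The maximum of $x^2/2-(x-t)^2$ over $|x|\le\ell$, $|t|\le L_*$ is $\ell^2/2-s^2=\log(n/m^2)$. After conditioning, $(x,t)$ lies in this rectangle scaled by $1-\varepsilon/4$. Integrating $\phi(x-t)^2/\phi(x)$ therefore shows that a conditioned coordinate has
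\[
A\le C\ell\,(n/m^2)^{(1-\varepsilon/4)^2}.
\]
By \eqref{chi}, the total variation in \eqref{conv2} is again at most $e^{-c_\varepsilon L^2}$ for large $n$. Let $\varepsilon\downarrow0$.

\medskip\noindent(d) Sufficiency is Theorem \ref{t1}(a) with $p=n$ and $r=m$. For necessity, suppose that $m^2/n$ is bounded along a subsequence. Take $R$ uniform as above and $t=2$. By \eqref{chi}, the likelihood ratio of the whole vector $Z$, given $i\in R$, has second moment at most a constant $A'$ under $\theta=0$.

Consider an $m$-safe rule with gain $g$. By the Cauchy--Schwarz and Markov inequalities, the average over $i$ of $\PP(|\hat\tau_i|>1/2\mid i\in R)$ is at most $2\sqrt{A'(1-g)}$. When $|\hat\tau_i|\le1/2$, the squared error is at least $9/4$. Safety therefore gives
\[
1\ge\tfrac94\big\{1-2\sqrt{A'(1-g)}\big\},
\]
so $g$ is bounded away from one. \qed

\subsection{Proof of Theorem \ref{t3}}
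(a) Let $L=C_0\sqrt{\log D}$, with $C_0$ a large absolute constant. Define
\[
\pi_{ij}=e^{-(\dist(i,j)-8)_+/200},\qquad M_i=\max\Big\{L,\ \max_j\pi_{ij}|Z_j|\Big\},\qquad g_i=-\frac{Z_i}{4M_i^2}.
\]
The base rule is $\hat\tau_i=Z_i+g_i$. Almost everywhere,
\begin{equation}\label{point}
2\partial_ig_i+g_i^2\le\Big(-\frac7{16}+\one\{M_i=|Z_i|\}\Big)M_i^{-2}.
\end{equation}

Let $R$ be connected with $|R|\ge3$. In the graph induced on $R$, choose a maximal set of centres at mutual distance at least five, and assign each site to a nearest centre. Each resulting cell has diameter at most eight. It contains the ball of radius two in $R$ about its centre, so it has at least three sites.

Within a cell $\pi_{ij}=1$. Almost everywhere, therefore, at most one site of the cell has $M_i=|Z_i|$. The values of $M_i^{-2}$ in a cell differ by a factor of at most $e^{16/200}<1.1$. Since $-7/16+1.1/3<-1/15$, summing \eqref{point} over the cells and using (F1) gives
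\begin{equation}\label{gm}
\sum_{i\in R}e_i(\theta)\le-\frac1{15}\sum_{i\in R}\E_\theta M_i^{-2}.
\end{equation}

Now use the gates $\chi_i=\one\{\max_{j\ne i}\pi_{ij}|Z_j|\le L\}$. On the event in \eqref{gate} we have $M_i\le2L$, so the gated rule has $e_i(\theta)\le4H\E_\theta M_i^{-2}$. By \eqref{gm}, giving it a small absolute weight and the base rule the remaining weight yields a rule that is safe for every such $R$.

Let $\theta$ be as in the statement. The base rule has $e_i(\theta)\le0$, because it shrinks $Z_i$ towards $\theta_i=0$. Also $\pi_{ij}|\theta_j|\le2\le L/2$ and $\pi_{ij}^{-2}\ge\dist(i,j)/100$. Hence
\[
\PP_\theta(\chi_i=0)\le\sum_{k\ge1}D^ke^{-L^2k/800}\le\frac12 .
\]
Lemma \ref{l2} now gives $-e_i(\theta)\ge c\Gamma(L)$ for the combination.

(b) We may assume that $D$ is large. There is a finite connected $D$-regular graph of girth greater than $4m$ (Erd\H os and Sachs, 1963). Let $R$ be a uniformly chosen path with $m$ vertices. All balls of radius $m$ are isomorphic trees, so $\PP(i\in R)$ does not depend on $i$.

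Given $i\in R$, the path consists of at most two arms starting at $i$. Given its length, each arm is a uniform non-backtracking walk. For two independent copies $R$ and $R'$, the event $|R\cap R'|-1>2(j-1)$ requires an arm of $R$ and an arm of $R'$ to share their first $j$ steps. This has probability at most $4(D-1)^{-j}$. With $L^2=\frac14\log D$ and $|t|\le L$, we obtain
\[
\E_0\Lambda_{i,t}^2-1=\E e^{t^2(|R\cap R'|-1)}-1\le4\sum_{j\ge1}\Big(\frac{\sqrt D}{D-1}\Big)^j\le\frac C{\sqrt D}.
\]
By \eqref{conv2}, the gain is at most $C\Gamma(L)+CD^{-1/4}\log^2D$, which is $O(\Gamma(\sqrt{\log D}))$. \qed

\subsection{Proof of Theorem \ref{t4}}
Give $\theta_J$ the prior $N(0,vI)$, and let $\vartheta$ denote the remaining coordinates of $\theta$. Let $e_j^v(\vartheta)$ be the prior average of $e_j(\theta)$. For $j\notin J$, let $\bar\tau_j^v$ be obtained from $\hat\tau_j$ by integrating out $Z_J\sim N(0,(1+v)I)$. By Jensen's inequality, its excess risk is at most $e_j^v(\vartheta)$.

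We show by induction over the sites that
\begin{equation}\label{ind}
\liminf_{v\to\infty}e_j^v(\vartheta)\ge0\qquad\text{for every }\vartheta .
\end{equation}
For $j\in J$, the Bayes risk under a normal prior gives $e_j^v\ge-1/(1+v)$. Add the other sites one at a time, each adjacent to a site already treated. A new site $j$ forms a connected set of size $m$ with $m-1$ treated sites. Safety for this set and \eqref{ind} imply that $\limsup_{v\to\infty} e_j^v(\vartheta)\le0$ for every $\vartheta$.

Safety also bounds the risk of $\bar\tau_j^v$ by $m$, so these functions are bounded in $L^2$ on compact sets. Every sequence $v\to\infty$ thus has a subsequence along which $\bar\tau_j^v$ converges weakly in $L^2$ on all compact sets. Risk is lower semicontinuous under this convergence. The limit therefore has risk at most one for every $\vartheta$, and it equals $Z_j$ by (F3). Since $Z_j$ has risk exactly one, lower semicontinuity also gives \eqref{ind} for $j$. This completes the induction.

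In particular, $\bar\tau_i^v$ converges weakly to $Z_i$. If $\hat\tau_i$ does not depend on $Z_J$, then $\bar\tau_i^v=\hat\tau_i$ for all $v$. Hence $\hat\tau_i=Z_i$ almost everywhere. \qed

\end{document}
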